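# Null Space Conditions for Exact Recovery of Sparse Signals via Preconditioned Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—The null space of the sensing matrix decides whether basis pursuit succeeds. We ask what it can guarantee for orthogonal matching pursuit (OMP). Let $A$ have $n$ independent rows, and suppose that $\|h\|_2\le\|h\|_1/(2\sqrt L)$ on its null space. We prove that, after one left preconditioning that depends only on $A$, OMP recovers every $K$-sparse signal with $K\le L^2/(9n)$ from noiseless data in at most $8Kn/L$ iterations. With larger constants the recovery is stable under noise. No restricted isometry or coherence assumption is made. Conversely, for large $n$ and $\sqrt n\le L\le cn/\log n$, there are such matrices on which OMP, with any left preconditioner and any number of iterations, misses a signal with $O(L^2\log n/n)$ nonzero entries. These entries can be made to decay arbitrarily fast. In the same range, the worst-case iteration count is optimal up to a factor $O(\log n)$.**

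***Index Terms*—Compressed sensing, orthogonal matching pursuit, null space property, preconditioning, John ellipsoid, Schur complement**

## I. Introduction

### A. Overview

Consider the measurements

$$y=Ax+v, \tag{1}$$

where $A=[\alpha_1,\dots,\alpha_N]\in\mathbb C^{n\times N}$ has rank $n<N$ and $v$ is noise. The signal $x$ is *$K$-sparse* if it has at most $K$ nonzero entries. The two classical decoders are basis pursuit (BP), which minimizes the $l_1$-norm, and orthogonal matching pursuit (OMP) [2], [3], shown in Table I.

**TABLE I. Orthogonal Matching Pursuit on the Input $(A,y)$**

| Step | Operation |
|---|---|
| Start | $\Lambda_0=\varnothing$, $x^0=0$, $r^0=y$. |
| Select | Form $\Lambda_{k+1}$ by adding to $\Lambda_k$ the smallest $j$ that maximizes $\lvert\langle r^k,\alpha_j\rangle\rvert$. |
| Project | Let $x^{k+1}$ minimize $\lVert y-Az\rVert_2$ over $z$ supported on $\Lambda_{k+1}$. Put $r^{k+1}=y-Ax^{k+1}$. |
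| Halt | Once $r^k=0$, make no further selection and keep all later iterates equal to $x^k$. |

Without noise, BP recovers all $K$-sparse signals exactly when $A$ has the *null space property* (NSP) of order $K$: $\|h_S\|_1<\|h_{S^c}\|_1$ for all nonzero $h\in\ker A$ and $|S|\le K$ [4]. Stability in the $l_2$-norm is governed by a quantitative form of this condition [5]. We say that $A$ has the *width property* of order $L$, a positive integer, if

$$\|h\|_2\le\frac{\|h\|_1}{2\sqrt L}\qquad\text{for all }h\in\ker A. \tag{2}$$

It implies the NSP of every order below $L$. Since $\ker A$ contains a nonzero $(n+1)$-sparse vector, it also forces $L\le n$.

A *preconditioner* is an invertible matrix $P\in\mathbb C^{n\times n}$. Replacing $(A,y)$ by $(PA,Py)$ needs no new measurement and preserves the null space, but it changes the behavior of OMP. The matrices $PA$ are exactly the $n\times N$ matrices whose null space is $\ker A$. To ask what a null space guarantees for OMP is therefore to ask what OMP achieves with the best $P$.

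### B. Existing Results

The sharp restricted isometry condition for recovery in $K$ iterations is $\delta_{K+1}<1/\sqrt{K+1}$ [6], [7]. It can be relaxed for *$\lambda$-strongly-decaying* signals, whose ordered nonzero magnitudes fall by a factor of at least $\lambda$ at each step [8]. Liu, Fang and Liu [1] proved that $\delta_{K+1}<(1+R(x)^2)^{-1/2}$ suffices, where $R(x)$ is the largest $l_1/l_2$ ratio of a subvector of $x$. They noted that the NSP is necessary for OMP to recover all $K$-sparse signals without a wrong selection. They then asked for recovery conditions for restricted signal classes in terms of coherence or the NSP [1, Remark 5]. Coherence conditions of this kind are given in [9]. The null space question is the subject of this paper.

If more than $K$ iterations are allowed, a constant restricted isometry bound is enough [10], [11]. Temlyakov [12] replaced it by weaker incoherence assumptions. None of these conditions is determined by $\ker A$.

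Preconditioning has been used to lower coherence [13], [14] and to enforce the irrepresentable condition [15]. It cannot in general turn the NSP into the restricted isometry condition $\delta_{2K}<1/\sqrt2$, as Cahill, Chen and Wang showed [16]. Lower bounds against all preconditioners are known for a different problem, the Lasso after a change of basis in signal space [17]. We know of no earlier matching upper and lower bounds for OMP in terms of the null space.

### C. Paper Contribution

We give a sufficient condition for preconditioned OMP that involves only the null space (Theorem 1). Under (2), it yields recovery of all signals of sparsity $K\le L^2/(9n)$ in at most $8Kn/L$ iterations (Theorem 2). If $L$ is proportional to $n$, OMP thus reaches sparsity proportional to $n$ in $O(K)$ iterations.

We then show that the loss of the factor $n/L$ is unavoidable. For large $n$ and $\sqrt n\le L\le cn/\log n$, no choice of preconditioner improves the worst-case sparsity or iteration count by more than $O(\log n)$, even for strongly decaying signals (Theorem 3). For even $K\le L\le cn/\log^2n$, the iteration count remains optimal up to $O(\log^4n)$ when the columns may also be rescaled arbitrarily (Theorem 4).

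Section II states the results and Section III proves them. Section IV concludes. Three lemmas are proved in the Appendix.

*Notation:* We write $\langle a,b\rangle=b^*a$, and $e_j$ for the standard basis vectors. The restrictions to an index set $S$ are $x_S$ and $A_S$, and $\sigma_K(x)=\min_{|S|\le K}\|x_{S^c}\|_1$. Gaussian vectors and matrices have independent real $N(0,1)$ entries. The letters $c,C$ and the constants in $O(\cdot)$ are positive and absolute, and $o(1)$ refers to $n\to\infty$.

## II. Main Results

Choose $\pi_1,\dots,\pi_N\ge0$ with sum $n$ that maximize $\log\det\sum_j\pi_j\alpha_j\alpha_j^*$, and put

$$P_A=\Big(\sum_j\pi_j\alpha_j\alpha_j^*\Big)^{-1/2}. \tag{3}$$

This is the classical convex program for the smallest centered ellipsoid containing the columns [18], [19]. It is solved once for each matrix.

*Theorem 1:* Let $K,M$ be positive integers and let $\rho\ge0$. Suppose that

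$$\|h_S\|_1\le\rho\|h_{U^c}\|_1\quad\text{for all }h\in\ker A,\ S\subset U,\ |S|\le K,\ |U|\le K+M. \tag{4}$$

Put $\tau=\sqrt{K+n\rho^2}$, and suppose that $M+1>4\tau^2$. Then, for all $x$ and $v$ in (1), OMP on $(P_AA,P_Ay)$ satisfies

$$\|r^M\|_2\le\frac{(\sqrt{M+1}+2\tau)\|P_Av\|_2+2(1+\rho)\sigma_K(x)}{\sqrt{M+1}-2\tau}. \tag{5}$$

If $v=0$ and $x$ is $K$-sparse, then $x^M=x$.

*Proof:* See Section III-A.

*Theorem 2:* Let $A$ have the width property of order $L$, and run OMP on $(P_AA,P_Ay)$.

(a) If $K\le L^2/(9n)$ and $v=0$, every $K$-sparse $x$ is recovered in at most $8Kn/L$ iterations.

(b) If $K\le L^2/(33n)$, $M=\lfloor32Kn/L\rfloor$ and $\|P_Av\|_2\le\varepsilon$, then every $x\in\mathbb C^N$ satisfies

$$\|x-x^M\|_2\le\frac{3\sigma_K(x)}{\sqrt K}+8\sqrt{\frac nL}\,\varepsilon. \tag{6}$$

In particular, if $x$ is $K$-sparse and its nonzero magnitudes exceed $16\sqrt{n/L}\,\varepsilon$, then $\operatorname{supp}(x)=\{i:|x^M_i|>8\sqrt{n/L}\,\varepsilon\}$.

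*Proof:* See Section III-B.

*Remark 1:* Suppose that some decoder $\Delta$, of any complexity, achieves $\|x-\Delta(Ax)\|_2\le C_0\sigma_s(x)/\sqrt s$ for all $x$, where $s\ge4C_0^2$. Taking $x=0$ and then $x\in\ker A$ gives (2) with $L=\lfloor s/(4C_0^2)\rfloor$, as in [5]. Hence preconditioned OMP has a guarantee of the same type, on the same measurements, at sparsity $\lfloor L^2/(33n)\rfloor$. OMP may select wrong indices on the way. In the exact case they end with coefficient zero.

*Remark 2:* Preconditioning cannot be omitted. Let $A=\operatorname{diag}(3^{-j/2})_{j\le n}\,[I_n,\tfrac12\mathbf 1]$, where $n\ge4$. Its null space is spanned by $(1,\dots,1,-2)$, so (2) holds with $L=\lfloor n/4\rfloor$. Take $y=\alpha_{n+1}$. After the indices $1,\dots,k-1$ have been selected, column $k$ has the largest correlation, $\frac12 3^{-k}$, while the last column has correlation below $\frac38 3^{-k}$. OMP therefore selects $1,\dots,n$ and misses this 1-sparse signal.

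The next two theorems concern noiseless data.

*Theorem 3:* There are $c,C>0$ such that the following holds for all sufficiently large $n$. Let $1\le L\le cn/\log n$, $K\ge1$ and $\lambda>1$. In each case below, there is a real matrix $A$ of rank $n$, with $n$ rows, at most $n^7$ columns and the width property of order $L$, that has the stated property.

(a) If $K\le L$: for every preconditioner $P$, there is a $\lambda$-strongly-decaying $K$-sparse $x$ that OMP on $(PA,PAx)$ does not recover within $cKn/(L\log n)$ iterations.

(b) If $K\ge C(1+L^2/n)\log n$: for every preconditioner $P$, there is a $\lambda$-strongly-decaying $K$-sparse $x$ with a support index that OMP on $(PA,PAx)$ never selects.

*Proof:* See Section III-C.

*Remark 3:* Let $K^*(n,L)$ be the largest $K$ such that every matrix with $n$ independent rows satisfying (2) has a preconditioner with which OMP, run until it halts, recovers all $K$-sparse signals. For large $n$ and $\sqrt n\le L\le cn/\log n$, Theorems 2 and 3 give

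$$\Big\lfloor\frac{L^2}{9n}\Big\rfloor\le K^*(n,L)\le 2C\,\frac{L^2}{n}\log n .$$

BP recovers all $(L-1)$-sparse signals under the same hypothesis. For $L=\lceil\sqrt n\rceil$, there are thus matrices on which BP reaches sparsity $\sqrt n-1$, while OMP fails at sparsity $O(\log n)$ with every preconditioner.

*Remark 4:* A $\lambda$-strongly-decaying signal has $R(x)^2\le(\lambda+1)/(\lambda-1)$ [1, Remark 4]. The signals in Theorem 3 can therefore have $R(x)$ arbitrarily close to 1. Under a restricted isometry assumption, such signals are much easier than general ones. Under the null space assumption (2), in the range of Remark 3, restricting to them gains at most a logarithmic factor.

OMP is often run with normalized columns. Theorems 1 and 2 hold for that selection rule as well, because their proofs use the rule only through (p1) below. The last theorem covers every rescaling of the columns and every choice of nonzero coefficients.

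*Theorem 4:* There is $c>0$ such that the following holds for all sufficiently large $n$. Let $K$ be even, with $2\le K\le L\le cn/\log^2n$. There is a real matrix $A$ of rank $n$, with $n$ rows, $\exp(O(\log^2n))$ columns and the width property of order $L$, with the following property. For every preconditioner $P$ and every invertible diagonal $D$, there is a set $S$ of size $K$ such that, for every $x$ with support $S$, OMP on $(PAD,PAx)$ does not select all of $S$ within $cKn/(L\log^4n)$ iterations.

*Proof:* See Section III-D.

## III. Proof

We use the following standard facts.

**(p1)** The residual of OMP is orthogonal to the selected columns, and these columns are linearly independent. Thus at most $n$ selections are made. If all columns have norm at most 1, then $\|r^k\|_2^2-\|r^{k+1}\|_2^2\ge\|A^*r^k\|_\infty^2$.

**(p2)** Let OMP on $(PAD,Py)$ have current index set $\Lambda$ and residual $r$. Put $Q=P^*P$ and $w=P^*r$. The next index maximizes $|D_{jj}|\,|\langle w,\alpha_j\rangle|$, and $w$ is given by the Schur complement formula

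$$w=\big(Q-QA_\Lambda(A_\Lambda^*QA_\Lambda)^{-1}A_\Lambda^*Q\big)y .$$

Its positive multiple $\tilde w=\det(A_\Lambda^*QA_\Lambda)\,w$ is linear in $y$. It is a polynomial of degree at most $n+1$ in the $n^2$ real coordinates of the Hermitian matrix $Q$.

**(p3)** ([20], [21]) A list of $s$ real polynomials of degree at most $t$ in $p$ variables takes at most $(Cts)^p$ sign vectors in $\{-,0,+\}^s$.

**(p4)** Let $G$ be a Gaussian matrix with $n$ rows.

1. Let $H$ be a fixed real matrix with $N\ge2$ columns of norm at most $\kappa$. With probability at least $3/4$, every $h\in\ker(GH)$ satisfies $\|Hh\|_2\le C\kappa\sqrt{(\log N)/n}\,\|h\|_1$. This is the $M^*$ bound [22, Sec. 9.4] for the symmetric convex hull of the columns of $H$, whose Gaussian width is at most $\kappa\sqrt{2\log(2N)}$.
2. If $G$ has $n^2$ columns, then with probability $1-o(1)$, $\|G^Tw\|_\infty\ge c_0\sqrt{\log n}\,\|w\|_2$ for all $w$, where $c_0>0$ is absolute. This is the dual form of the quotient property [4, Ch. 11].
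3. If $G$ has $4n$ columns, its singular values lie in $[\sqrt n/2,4\sqrt n]$ with probability at least $1-2e^{-n/8}$. A Gaussian vector in $\mathbb R^n$ has norm at most $2\sqrt n$ with probability at least $1-e^{-n/2}$ [4, Chs. 8, 9].

These statements extend from real to complex $h$ and $w$ by separating real and imaginary parts.

We need three lemmas, which are proved in the Appendix. The first is a consequence of John's decomposition of the identity [18].

*Lemma 1:* The columns of $B=P_AA$ have norm at most 1. For every $z\in\mathbb C^N$ there is $u$ with $z-u\in\ker A$ such that $\|u\|_2\le\|Bz\|_2$ and

$$\|u_S\|_1+\rho\|u_{S^c}\|_1\le\sqrt{|S|+n\rho^2}\,\|Bz\|_2\quad\text{for all }S\text{ and all }\rho\ge0. \tag{7}$$

*Lemma 2:* Let $B$ have rank $n$ and columns of norm at most 1. Suppose that

$$\|z_S\|_1\le\tau\|Bz\|_2+\rho\|z_{U^c}\|_1 \tag{8}$$

for all $z$ and all $S\subset U$ with $|S|\le K$ and $|U|\le K+M$. Then OMP on $(B,Bx+v)$ satisfies

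$$(\sqrt{M+1}-2\tau)\|r^M\|_2\le(\sqrt{M+1}+2\tau)\|v\|_2+2(1+\rho)\sigma_K(x).$$

For $z$ supported on $U$, condition (8) is a variant of the $l_1$ incoherence property of [12], where the iteration bound carries a logarithmic factor. The case $K=\tau=\rho=0$ is the estimate of Barron, Cohen, Dahmen and DeVore [23].

The third lemma limits what one preconditioner can do for many random copies of a small matrix. Deleting unselected columns to obtain independence is an idea from [3]. Here the conclusion must hold for all $P$ at once.

*Lemma 3:* There is an absolute constant $\kappa\ge1$ with the following property. Let $F$ be a real matrix with at most $n$ columns $f_j$, and let $y_0$ be a real vector in its range. Let $\Phi$ be a set of at most $n^2$ nonzero real vectors, each orthogonal to $y_0$ and of norm at most 2. Put $J=(2n+1)n^4$ and

$$A=[G_1F,\dots,G_JF,\ \kappa G_0], \tag{9}$$

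where the $G_l$ are independent Gaussian matrices with $n$ rows and $G_0$ has $n^2$ columns. With probability $1-o(1)$, for every preconditioner $P$ there is $l\in\{1,\dots,J\}$ such that OMP on $(PA,PG_ly_0)$ satisfies the following before each selection. With $w$ as in (p2),

$$|\langle w,G_l\phi\rangle|\le\tfrac1{10}\|A^Tw\|_\infty \tag{10}$$

for every $\phi\in\Phi$ that is orthogonal to all $f_j$ whose columns $G_lf_j$ have already been selected.

### A. Proof of Theorem 1

Let $B=P_AA$. Given $z$, take $u$ from Lemma 1 and apply (4) to $z-u$. By (7),

$$\|z_S\|_1\le\|u_S\|_1+\rho\|u_{U^c}\|_1+\rho\|z_{U^c}\|_1\le\tau\|Bz\|_2+\rho\|z_{U^c}\|_1 .$$

Lemma 2, with noise $P_Av$, now gives (5).

If $v=0$ and $x$ is $K$-sparse, then $r^M=0$, so $h=x-x^M\in\ker A$. Condition (4) with $S=\operatorname{supp}(x)$ and $U=S\cup\Lambda_M$ gives $h_S=0$. Thus $h$ is supported on $\Lambda_M$, and $h=0$ by (p1). ∎

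### B. Proof of Theorem 2

Let $h\in\ker A$ and $|U|\le L$. By (2), $\|h_U\|_1\le\|h\|_1/2$. Hence $\|h\|_1\le2\|h_{U^c}\|_1$, and

$$\|h\|_2\le\|h_{U^c}\|_1/\sqrt L. \tag{11}$$

So (4) holds with $\rho=\sqrt{K/L}$ whenever $K+M\le L$. In that case $\tau^2=K(1+n/L)\le2Kn/L$.

For (a), take $M=\lfloor8Kn/L\rfloor$. Then $K+M\le9Kn/L\le L$ and $M+1>4\tau^2$, so Theorem 1 applies.

In (b), we have $K+M\le33Kn/L\le L$, $\sqrt{M+1}>4\tau$ and $\rho<1/4$. Write $\sigma=\sigma_K(x)$, $z=x-x^M$ and $B=P_AA$. By (5),

$$\|Bz\|_2\le\|r^M\|_2+\varepsilon\le4\varepsilon+\frac{5\sigma}{\sqrt{M+1}}\le4\varepsilon+\sigma\sqrt{\frac L{Kn}} .$$

Take $u$ from Lemma 1. Inequality (7) with $S=\varnothing$ gives $\|u\|_1\le\sqrt n\|Bz\|_2$. Let $U$ consist of $\Lambda_M$ and the indices of the $K$ largest entries of $x$. Applying (11) to $z-u$,

$$\|z\|_2\le\|Bz\|_2+\frac{\sigma+\sqrt n\|Bz\|_2}{\sqrt L}\le2\sqrt{\frac nL}\|Bz\|_2+\frac\sigma{\sqrt K}.$$

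The last two displays give (6). The support statement follows from $\|z\|_\infty\le\|z\|_2$. ∎

### C. Proof of Theorem 3

We build a small matrix on which each correct selection must be preceded by many wrong ones, and then apply Lemma 3. We may assume $\lambda\ge50$. Put $T=\lfloor cn/(L\log n)\rfloor\ge1$.

*Step 1: The small matrix.* Let $d_0=2$, $T_0=1$ and $\Gamma_0=\{1\}$. For $i\ge1$ define

$$T_i=\min\{T,\lfloor d_{i-1}/2\rfloor\},\qquad d_i=d_{i-1}+T_i,\qquad\Gamma_i=\{d_{i-1}+1,\dots,d_i\}.$$

Let $m_0$ be the first index with $d_{m_0}\ge\max\{256L,2T\}$. The numbers $d_i$ grow by a factor of at least $4/3$ until they reach $2T$, and by steps of $T$ afterwards. Hence

$$m_0+1=O(\log n+L/T)\le C(1+L^2/n)\log n. \tag{12}$$

Take $m=m_0+K$ in case (a) and $m=m_0$ in case (b), and put $d=d_m$. In $\mathbb R^{d+m}$ define

$$b_j=e_j-\frac1d\sum_{k\le d}e_k\quad(j\le d),\qquad q_i=\frac{e_{d+i}}{\sqrt{T_i}}\quad(1\le i\le m),$$

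$$a_0=\frac{b_1}4,\qquad a_i=\frac14\Big(\frac1{T_i}\sum_{j\in\Gamma_i}b_j+q_i\Big)\quad(1\le i\le m).$$

Note that $\sum_jb_j=0$. Let $F$ have the columns $a_0,\dots,a_m,b_2,\dots,b_d$. They have norm at most 1. Their number is $d+m\le2(256L+3T)+2LT$, which is at most $n$ for large $n$.

*Step 2: The width property.* Let a vector $h$ have entries $\eta_i$ on the $a_i$ and $h_j$ on the $b_j$. Then

$$Fh=\sum_{j\le d}u_jb_j+\frac14\sum_{i\ge1}\eta_iq_i,$$

where $u_1=\eta_0/4$, $u_2=h_2$, and $u_j=h_j+\eta_i/(4T_i)$ for $j\in\Gamma_i$, $i\ge1$. The two sums are orthogonal, the first is $u$ minus its mean, and $\|u\|_1\le\|h\|_1$. Therefore

$$\sum_{i\ge1}\frac{|\eta_i|^2}{16T_i}\le\|Fh\|_2^2,\qquad\|u\|_2\le\|Fh\|_2+\frac{\|h\|_1}{\sqrt d}.$$

It follows that $(\eta_1,\dots,\eta_m)$ has norm at most $4\sqrt T\|Fh\|_2$, and $(\eta_0,h_2,\dots,h_d)$ has norm at most $4\|u\|_2+\|Fh\|_2$. Since $d\ge256L$,

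$$\|h\|_2\le9\sqrt T\|Fh\|_2+\frac{\|h\|_1}{4\sqrt L}. \tag{13}$$

By Minkowski's inequality, (13) also holds with $F$ replaced by $H=\operatorname{diag}(F,\dots,F,\kappa I)$. The matrix (9) is $GH$ with $G$ Gaussian. It has at most $n^7$ columns, and almost surely rank $n$. By (p4), with probability at least $3/4$, all $h\in\ker A$ satisfy

$$9\sqrt T\|Hh\|_2\le O\big(\sqrt{c/L}\big)\|h\|_1 .$$

For a small enough absolute $c$, this and (13) give (2).

*Step 3: The signal and the test vectors.* In case (b), put $s_i=\lambda^i$ for $0\le i\le m$. In case (a), put $s_i=\lambda^i$ for $m_0<i\le m$ and $s_i=0$ otherwise. Let

$$y_0=\sum_{i=0}^m4T_is_ia_i .$$

The coefficient vector is $K$-sparse, by (12) in case (b). It is $\lambda$-strongly-decaying because $T_i$ is nondecreasing. Moreover,

$$\langle y_0,e_j-e_2\rangle=s_i\quad(j\in\Gamma_i),\qquad\langle y_0,q_i\rangle=s_i\quad(i\ge1).$$

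For each $i\ge1$ with $s_i\ne0$, include in $\Phi$ the vectors

$$\psi-\frac{\langle y_0,\psi\rangle}{s_i}\,q_i,\qquad\psi\in\{e_j-e_2:j\le d_i,\ j\ne2\}\cup\{q_k:1\le k<i\}. \tag{14}$$

They are nonzero, orthogonal to $y_0$ and of norm at most $\sqrt3$. There are at most $n^2$ of them. Fix a realization of $A$ that satisfies (2) and the conclusion of Lemma 3. Given $P$, take the copy $l$ supplied by the lemma. Let $x$ have the coefficients $4T_is_i$ on the columns $G_la_i$, so that $Ax=G_ly_0$.

*Step 4: The order of selection.* We name the columns of copy $l$ by the corresponding columns of $F$. Before a selection, put

$$\mu=\|A^Tw\|_\infty>0,\qquad z_j=\langle w,G_lb_j\rangle,\qquad p_i=\langle w,G_lq_i\rangle .$$

Then $\sum_jz_j=0$, $|z_j|\le\mu$ for $j\ge2$, and $z_j=0$ if $b_j$ has been selected. For $i\ge1$,

$$\langle w,G_la_i\rangle=\frac14\Big(\frac1{T_i}\sum_{j\in\Gamma_i}z_j+p_i\Big). \tag{15}$$

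In particular, $|p_i|\le5\mu$.

Say that OMP is in *stage $i$* if the selected columns of copy $l$ are $a_{i+1},\dots,a_m$, all $b_j$ with $j>d_i$, and possibly some $b_j$ with $j\in\Gamma_i$. It starts in stage $m$. Selections outside copy $l$ do not change the stage.

Suppose that OMP is in stage $i\ge1$ and $s_i\ne0$. The vectors (14) are orthogonal to all selected columns of the copy, except when $\psi=e_j-e_2$ and $b_j$ has been selected. Since $s_k\le s_i/50$ for $k<i$, inequality (10) gives

$$|z_j-z_2|\le\frac{5\mu}{50}+\frac\mu{10}=\frac\mu5\quad(j\le d_{i-1}),\qquad|p_k|\le\frac\mu5\quad(1\le k<i).$$

The sum of $z_1,\dots,z_{d_{i-1}}$ equals $-\sum_{j\in\Gamma_i}z_j$, so their mean has modulus at most $T_i\mu/d_{i-1}\le\mu/2$. Each of them is within $2\mu/5$ of this mean. Hence $|z_j|\le9\mu/10$ for $j\le d_{i-1}$. Together with (15), this shows that no $b_j$ with $j\le d_{i-1}$ and no $a_k$ with $k<i$ can be selected.

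If some $b_j$ with $j\in\Gamma_i$ is still unselected, then (10) also gives $|z_j-z_2-p_i|\le\mu/10$. Thus $|p_i|\le2\mu$, and by (15) the correlation of $a_i$ is at most $3\mu/4$. So $a_i$ can be selected only after all $b_j$ with $j\in\Gamma_i$, and its selection starts stage $i-1$.

In case (a), $T_i=T$ for $i>m_0$. Recovery therefore needs at least $K(T+1)>cKn/(L\log n)$ selections.

In case (b), the column $a_0$ is not selected in stages $m,\dots,1$. If stage 1 is completed, all $b_j$ with $j\ge3$ have been selected. From then on $z_1=-z_2$, so the correlation of $a_0$ is at most $\mu/4$. Thus $a_0$ is never selected, although it belongs to the support. ∎

### D. Proof of Theorem 4

*Step 1: The matrix.* Put $T=\lfloor c_1n/(L\log^2n)\rfloor$ and $J=n^2$, where $c_1$ is a small constant and $c\le c_1$ is chosen last. Take a forest of complete $T$-ary trees of depth $\lceil\log_2n\rceil$. Its roots are divided into $JK/2$ batches of $4n$ roots each.

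Independently for each node $\nu$, draw Gaussian vectors $g_\nu,g'_\nu\in\mathbb R^n$ and a uniform label $t_\nu\in\{0,1,2,3\}$. The node contributes the two columns

$$\alpha_\nu^\pm=g_\nu\pm\tfrac1{10}g'_\nu+t_\nu\,g'_{\operatorname{parent}(\nu)},$$

where the last term is omitted for roots. Then $\log N=O(\log^2n)$.

Given the labels, $A=GH$, where $G$ collects the Gaussian vectors and the columns of $H$ have norm at most 4. The entries of $Hh$ are

$$h_\nu^++h_\nu^-\qquad\text{and}\qquad\tfrac1{10}(h_\nu^+-h_\nu^-)+\sum_{\chi\text{ child of }\nu}t_\chi(h_\chi^++h_\chi^-).$$

The Cauchy–Schwarz inequality gives $\|h\|_2\le41\sqrt T\|Hh\|_2$. For small $c_1$, (p4) shows that (2) holds with probability at least $3/4$.

By (p4), the following also hold with probability $1-o(1)$. All columns have norm at most $9\sqrt n$. Any matrix formed by taking one column from each root of a batch has least singular value at least $\sqrt n/2-4\sqrt n/10=\sqrt n/10$. Consequently, for every $w$, one of its $4n$ columns $\alpha$ satisfies

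$$|\langle w,\alpha\rangle|\ge\|w\|_2/20. \tag{16}$$

*Step 2: The supports.* Given $D$, let the weight of column $j$ be $|D_{jj}|$, and let the weight of a node be that of its heavier column. In each batch, start at a root of least weight $\omega$. Move to a child of less than half the current weight for as long as this is possible.

If a leaf is reached, its columns have weight below $\omega/n$, so their weighted correlations are at most $9\omega\|w\|_2/\sqrt n$. By (16), they are never selected when $n$ is large. Any $S$ containing one of them then proves the claim.

Otherwise each batch yields an internal node whose $T$ children all have at least half its weight. Divide these nodes into $J$ groups of $K/2$. The columns of the groups form sets $S_1,\dots,S_J$ of size $K$.

Let $\nu$ be one of these nodes, and consider the iteration at which the second of its two columns is selected. The first is orthogonal to $w$, so the second has correlation $|\langle w,g'_\nu\rangle|/5>0$. For every child $\chi$ of $\nu$, the heavier column $\alpha_\chi^\pm$ must then satisfy

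$$\big|\langle w,\ g_\chi\pm\tfrac1{10}g'_\chi+t_\chi g'_\nu\rangle\big|\le\tfrac25|\langle w,g'_\nu\rangle|<\tfrac12|\langle w,g'_\nu\rangle|. \tag{17}$$

Given $w$, the Gaussian vectors and the sign, at most one integer $t_\chi$ makes the left side smaller than $\frac12|\langle w,g'_\nu\rangle|$.

*Step 3: Counting.* Let $M=\lfloor cKn/(L\log^4n)\rfloor$. The claim is trivial if $M<K$, so assume $M\ge K$. Suppose that, for some $P$ and $D$, each $S_l$ supports a signal for which OMP selects all of $S_l$ within $M$ iterations.

Record the chosen nodes, the $J$ sequences of selected indices, and the heavier column of each of the $JKT/2$ children. The number of possible records is at most $(N+1)^{2JM}2^{JKT/2}$.

Fix a record. Call a child *free* if neither of its columns occurs in any of the sequences. At least $JKT/2-JM$ children are free. Condition on everything except their labels. All selected columns, which include the support columns, are then fixed.

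By (p2), the vectors $\tilde w$ are fixed polynomials in $Q$ and the $J$ signals, that is, in $n^2+2KJ\le3KJ$ real variables. By (17), the free labels are determined by the signs of the polynomials

$$4\big|\langle\tilde w,g_\chi\pm\tfrac1{10}g'_\chi+tg'_\nu\rangle\big|^2-|\langle\tilde w,g'_\nu\rangle|^2,\qquad t=0,1,2,3.$$

By (p3), at most $n^{O(KJ)}$ label vectors are possible. Summing over the records, the supposed event has probability at most

$$(N+1)^{2JM}\,2^{JKT/2}\,n^{O(KJ)}\,4^{JM-JKT/2}\le2^{-JKT/2}\exp\big(O(JM\log^2n)\big).$$

This is $o(1)$ when $c$ is small enough relative to $c_1$. A realization that avoids this event and has the properties of Step 1 proves the theorem. ∎

## IV. Conclusion

The width property of order $L$ guarantees that OMP, after the fixed preconditioning (3), recovers all signals of sparsity up to $L^2/(9n)$. For large $n$ and $\sqrt n\le L\le cn/\log n$, both this sparsity and the iteration count $8Kn/L$ are optimal in the worst case up to a factor $O(\log n)$, over all left preconditioners and even for strongly decaying signals.

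Two questions remain open. The first is whether the logarithmic gaps can be closed. The second is whether the complete failure in Theorem 3(b) persists when columns may also be rescaled. In that setting, Theorem 4 bounds only the number of iterations.

## Appendix

### A. Proof of Lemma 1

Let $W=\sum_j\pi_j\alpha_j\alpha_j^*$, which is positive definite because $A$ has rank $n$. Put $\beta_j=P_A\alpha_j$, so that $\sum_j\pi_j\beta_j\beta_j^*=I_n$.

The derivative of $\log\det((1-t)W+tn\alpha_j\alpha_j^*)$ at $t=0$ is $n\|\beta_j\|_2^2-n$. Optimality gives $\|\beta_j\|_2\le1$. Taking traces gives $\sum_j\pi_j\|\beta_j\|_2^2=n=\sum_j\pi_j$, so $\|\beta_j\|_2=1$ whenever $\pi_j>0$. Since $\pi_j\beta_j\beta_j^*\le I_n$, we get $\pi_j\le1$.

Put $\zeta_j=\beta_j^*Bz$ and $u_j=\pi_j\zeta_j$. Then $Bu=Bz$ and $\sum_j\pi_j|\zeta_j|^2=\|Bz\|_2^2$. Hence $z-u\in\ker A$ and $\|u\|_2\le\|Bz\|_2$. By the Cauchy–Schwarz inequality, the left side of (7) is at most

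$$\Big(\sum_{j\in S}\pi_j+\rho^2\sum_{j\notin S}\pi_j\Big)^{1/2}\|Bz\|_2\le\sqrt{|S|+n\rho^2}\,\|Bz\|_2 .\qquad∎$$

### B. Proof of Lemma 2

The claim is clear if $\|r^M\|_2\le\|v\|_2$. Otherwise put $\theta=\|v\|_2/\|r^M\|_2<1$. Let $S$ index the $K$ largest entries of $x$, and let $\sigma=\sigma_K(x)$. For $0\le k\le M$ define

$$E_k=\|r^k\|_2^2,\qquad\mu_k=\|B^*r^k\|_\infty,\qquad\ell_k=\|x_{S\setminus\Lambda_k}\|_1+\sigma .$$

We have $\|v\|_2\le\theta\|r^k\|_2$. By (p1),

$$E_k=\langle Bx+v,r^k\rangle\le\mu_k\ell_k+\theta E_k .$$

Put $f_{-1}=0$ and $f_k=\max_{j\le k}\ell_j/E_j$. Then $f_k\mu_k\ge1-\theta$. Summation by parts, (p1) and $E_M\ge\mu_M^2$ give

$$V:=\sum_{k=0}^ME_k(f_k^2-f_{k-1}^2)=\sum_{k<M}f_k^2(E_k-E_{k+1})+f_M^2E_M\ge(M+1)(1-\theta)^2. \tag{18}$$

Whenever $f_k>f_{k-1}$, we have $\ell_k=E_kf_k$. Therefore

$$\sum_{k=0}^M\ell_k(f_k-f_{k-1})=\sum_{k=0}^ME_kf_k(f_k-f_{k-1})\ge V/2. \tag{19}$$

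We now apply (8) to a random combination of all the errors $x-x^k$. Let $X_{-1}=0$. Given the past, let $X_k=\pm f_k$ with probabilities $\frac12(1\pm X_{k-1}/f_k)$. This is a martingale, and its increments are uncorrelated with variances $f_k^2-f_{k-1}^2$. Define

$$Z=\sum_{k=0}^M(X_k-X_{k-1})(x-x^k).$$

Since $B(x-x^k)=r^k-v$, we have $\mathbb E\|BZ\|_2^2\le(1+\theta)^2V$. Outside $U=S\cup\Lambda_M$, the vector $Z$ equals $X_Mx$, so $\|Z_{U^c}\|_1\le\sigma f_M$.

For $i\in S$, let $k(i)$ be the largest $k\le M$ with $i\notin\Lambda_k$. The conditional expectation of $Z_i$ given $X_0,\dots,X_{k(i)}$ is $x_iX_{k(i)}$. By Jensen's inequality and (19),

$$\mathbb E\|Z_S\|_1\ge\sum_{i\in S}|x_i|f_{k(i)}=\sum_{k=0}^M(\ell_k-\sigma)(f_k-f_{k-1})\ge V/2-\sigma f_M .$$

Taking expectations in (8) now gives

$$V/2\le\tau(1+\theta)\sqrt V+(1+\rho)\sigma f_M .$$

The identity in (18) shows that $f_M\le\sqrt V/\|r^M\|_2$. Hence

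$$(1-\theta)\sqrt{M+1}\le\sqrt V\le2\tau(1+\theta)+\frac{2(1+\rho)\sigma}{\|r^M\|_2}.$$

Multiplying by $\|r^M\|_2$ proves the lemma. ∎

### C. Proof of Lemma 3

By (p4), with probability $1-o(1)$,

$$\|A^Tw\|_\infty\ge c_0\kappa\sqrt{\log n}\,\|w\|_2\ \text{ for all }w,\qquad\|G_l\phi\|_2\le2\sqrt n\,\|\phi\|_2\ \text{ for all }l\ge1,\ \phi\in\Phi. \tag{20}$$

Assume (20), and suppose that for some $P$ the conclusion fails for every $l$. Call OMP on $(PA,PG_ly_0)$ *run $l$*. It violates (10) for some $\phi_l\in\Phi$ after $k_l$ selections, where $0\le k_l<n$. Let $w_l\ne0$ be its vector $w$ at that time.

*Step 1: Separating the runs.* Join two copies by an edge if the run of one selects a column of the other. This graph has $J$ vertices and at most $nJ$ edges. By Turán's theorem, it has an independent set $I$ of size $J/(2n+1)=n^4$.

For each $l\in I$, delete the columns $G_lf_j$ with $\langle f_j,\phi_l\rangle\ne0$. Call the remaining matrix $A'$. For $l\in I$, no deleted column is among the first $k_l$ selections of run $l$. These selections, and $w_l$, are therefore unchanged when $A$ is replaced by $A'$.

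*Step 2: Rounding.* Fix a $1/\sqrt n$-net $\mathcal N$ of the unit sphere of $\mathbb C^n$, of size $\exp(O(n\log n))$, and order it. Let $\xi_l$ be the first $\xi\in\mathcal N$ that maximizes $|\langle w_l,\xi\rangle|$. Then $w_l/\|w_l\|_2$ is within $1/\sqrt n$ of a unimodular multiple of $\xi_l$.

Put $g_l=G_l\phi_l/\|\phi_l\|_2$ and $t=c_0\kappa\sqrt{\log n}/20$. The violation of (10), together with (20), gives $|\langle w_l,g_l\rangle|>t\|w_l\|_2$. Hence, for large $n$,

$$|\langle\xi_l,g_l\rangle|>t-2\ge t/2\qquad\text{for all }l\in I. \tag{21}$$

*Step 3: The union bound.* The number of choices of $I$ and $(k_l,\phi_l)_{l\in I}$ is at most $(e(2n+1)n^3)^{n^4}\le n^{5n^4}$ for large $n$. Fix one choice. Condition on $A'$ and on the vectors $G_ly_0$. For $l\in I$, these data involve $G_l$ only through its restriction to $\phi_l^\perp$. So the vectors $g_l$, $l\in I$, remain independent and Gaussian.

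As $Q=P^*P$ varies, the runs on $A'$ and the tuple $(\xi_l)_{l\in I}$ are determined by the signs of the polynomials

$$|\langle\tilde w,a\rangle|^2-|\langle\tilde w,a'\rangle|^2 .$$

Here $a,a'$ range over $\mathcal N$ and the columns of $A'$. The vector $\tilde w$ is formed as in (p2) from any $G_ly_0$ with $l\in I$ and any independent set of columns of $A'$. There are $\exp(O(n\log n))$ such polynomials, of degree at most $2n+2$ in $n^2$ variables. By (p3), the tuple $(\xi_l)$ lies in a set of size $\exp(O(n^3\log n))$ that is determined by the conditioning.

For a fixed unit vector $\xi$,

$$\Pr\{|\langle\xi,g_l\rangle|>t/2\}\le4e^{-t^2/16}\le n^{-6}$$

when $\kappa$ is a large enough absolute constant. The probability that (20) holds and the conclusion fails is therefore, by (21), at most

$$n^{5n^4}\exp\big(O(n^3\log n)\big)\,n^{-6n^4}=o(1).\qquad∎$$
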